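\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Truthful Admission Control for Energy-Efficient CDMA Networks:\\ Tight Bounds for Deterministic Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Admission control is studied for the energy-efficient power and rate control game of Meshkati, Poor, Schwartz and Balan. In their scheme, each user reports a ``size'' that summarizes its quality of service (QoS) needs, and the access point admits the set of users with the largest total utility in bits per joule. It is shown that a user can profit by inflating its size to push others out, and the exact cost of removing this incentive is determined. The admission rules considered are deterministic, use no payments, know the channel gains and choose only the admitted set. For sizes ranging over $(0,1)$ and any number of users greater than one, the largest fraction of the optimal total utility that a truthful rule can guarantee is exactly $(\sqrt5-1)/2\approx0.618$. The rule that attains this bound takes exponential time. In large networks, where any one user's utility is negligible compared with the optimum, the fraction is exactly $4(\sqrt5-2)\approx0.944$. This second bound holds even for equal channel gains, and a rule based on sorting attains it.
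\end{abstract}

\section{Introduction}

A wireless network that promises rates and delays to its users must sometimes turn users away. To decide well, the access point needs to know what each user requires. It can measure a channel gain, but it must ask for a delay tolerance. The performance of admission control therefore depends on whether the users have a reason to answer honestly.

Meshkati, Poor, Schwartz and Balan \cite{MPSB,MPSBj} study a code-division multiple-access (CDMA) uplink in which selfish users maximize the bits-per-joule utility of \cite{GM} under rate and delay constraints. They reduce these constraints to one number per user, its size, and propose to admit the users whose total equilibrium utility is largest. The sizes are announced by the users themselves and are taken to be correct. In this work, we let the users be as selfish in their announcements as in their choice of power and rate. We ask how much of the optimal total utility can then be secured without payments. The difficulty is that a user cares about who else is admitted, since the others cause its interference. It is therefore not enough to make admission easier for smaller users.

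Approximation by truthful mechanisms without payments has been studied in many settings, following \cite{PT}. The closest work on wireless admission is \cite{KJY}, where users bid their resource requirements. The mechanism given there is truthful and, asymptotically and with high probability, admits at least half of the largest possible number of users. Its objective is a head count and not energy efficiency. Knapsack and assignment problems without payments are treated in \cite{DG} and \cite{FJ}. The golden ratio appears in \cite{FJ} as the tight deterministic bound when agents own sets of items and only one agent may lie. In these models, a selected item is worth the same whatever else is selected. Truthful selection under congestion is considered in \cite{JN} and \cite{DKW}, with emphasis on its compatibility with exact efficiency. With payments, the proportional share rule of \cite{Singer} selects agents under a budget. We borrow that rule for large networks.

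To our knowledge, neither a guarantee nor an impossibility result was known for truthful admission with the objective of \cite{MPSB}. We prove matching bounds for deterministic rules that know the channel gains and choose only the admitted set. With sizes in $(0,1)$, the best guarantee is $(\sqrt5-1)/2$ for every number of users greater than one, all of whom may lie. When each user's contribution is negligible, it is $4(\sqrt5-2)$. The main step is to show that some set of users always remains within the golden ratio of the optimum, however the sizes of its members are reduced. Admitting such a set of least total size is truthful.

Section~\ref{model} recalls the model. Section~\ref{game} introduces the announcement game and characterizes the truthful rules. The general bound is proved in Section~\ref{general} and the large-network bound in Section~\ref{large}. Section~\ref{numerical} illustrates the results with the parameters of \cite{MPSB}, and Section~\ref{conclusions} concludes.

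\section{System Model}\label{model}

There are $K$ users with channel gains $h_k>0$. The bandwidth is $B$, the noise power is $\sigma^2$, and the receiver is a matched filter. A packet received at signal-to-interference-plus-noise ratio (SIR) $\gamma$ succeeds with probability $f(\gamma)$, where $f$ is S-shaped. Let $\gamma^*$ maximize $f(\gamma)/\gamma$. A user that transmits at rate $\Omega$ with SIR $\gamma^*$ has size $\Omega\gamma^*/(B+\Omega\gamma^*)$. Its \emph{true size} corresponds to the least rate that meets its QoS constraints at that SIR.

We need one result from \cite[Theorem~2 and its proof]{MPSB}, where the power limit is assumed not to bind. Let each user in a set $L$ be given a size $\Phi_k$ no smaller than its true size, with $\sum_{k\in L}\Phi_k<1$. Then the corresponding rates, with all SIRs equal to $\gamma^*$, form a Nash equilibrium of the power and rate control game. The utility of user $k$ is
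\begin{equation}\label{util}
u_k=\frac{Bf(\gamma^*)}{\sigma^2\gamma^*}\;h_k\left(1-\frac{I_k}{1-\Phi_k}\right),
\qquad I_k=\sum_{j\in L\setminus\{k\}}\Phi_j .
\end{equation}
We drop the constant $Bf(\gamma^*)/(\sigma^2\gamma^*)$ from now on. Sizes may take any value in $(0,1)$. The effect of the rate limit $\Omega\le B$ is examined in Section~\ref{numerical}.

For a profile $\Phi=(\Phi_1,\dots,\Phi_K)$, put $w_k=h_k/(1-\Phi_k)$. The \emph{load}, \emph{gain} and \emph{weight} of a set $X$ are
\[
s(X)=\sum_{k\in X}\Phi_k,\qquad h(X)=\sum_{k\in X}h_k,\qquad w(X)=\sum_{k\in X}w_k .
\]
The set is \emph{feasible} if $s(X)<1$. By \eqref{util}, its total utility is
\begin{equation}\label{U}
U(X)=\bigl(1-s(X)\bigr)\,w(X).
\end{equation}
In the proofs we also use \eqref{U} for infeasible sets, where it is nonpositive, and for profiles in which some sizes are zero. The admission rule of \cite[Section~5]{MPSB} selects a set that attains $U^*=\max_XU(X)$.

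Note that $U(\{k\})=h_k$ and $U(X)\le h(X)$. Also, for $k\in X$,
\begin{equation}\label{deriv}
-\frac{\partial U(X)}{\partial\Phi_k}=w(X\setminus\{k\})+\frac{h_k\,s(X\setminus\{k\})}{(1-\Phi_k)^2}.
\end{equation}
The right side is nonnegative and grows with $X$. Hence $U(X)$ and $U^*$ are nonincreasing in every size, and so is $U(X)-U(P)$ whenever $P\subseteq X$.

Throughout, we write
\[
c=\frac{\sqrt5-1}{2}=0.61803\ldots,\qquad \rho=\frac1c=1+c,
\]
so that $c^2=1-c=0.38196\ldots$ and $c^3=c-c^2=\sqrt5-2=0.23606\ldots$.

\section{The Size Announcement Game}\label{game}

The access point knows the gains, and each user announces a size. An \emph{admission rule} is a deterministic map from the gains and the announced sizes to a feasible set. Admitted users operate at their announced sizes and receive \eqref{util}. Rejected users receive zero. Operating below its true size violates a user's QoS constraints and is worthless to it, so we consider only announcements that are at least the true size.

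A rule is \emph{truthful} if no user ever gains by announcing more than its true size, whatever the others announce. It \emph{guarantees} a fraction $\kappa$ if the admitted set $L$ satisfies $U(L)\ge\kappa U^*$ for all gains and sizes.

An inflated size still meets the user's QoS constraints, and it may crowd out its competitors. The rule that maximizes total utility is open to this manipulation.

\begin{proposition}\label{manip}
Let $h_1=1$ and $h_2=\dots=h_K=1-\delta$, and let all true sizes equal $\delta<1/2$, so that $U^*\to K$ as $\delta\to0$. Under the rule that maximizes \eqref{U}, the announcement game has a Nash equilibrium with total utility $1$. For $K=2$, every pure or mixed equilibrium has total utility $1$.
\end{proposition}
\begin{proof}
Suppose everyone announces $1-\delta$. No two users fit together, even after one user deviates. User~1 is therefore admitted alone and receives its largest possible utility, and no other user can enter.

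For $K=2$, user~1 secures utility $1$ by announcing $1-\delta$. It receives less unless it is admitted alone, so it is admitted alone with probability one in every equilibrium.
\end{proof}

The next lemma describes the rules that avoid such behavior.

\begin{lemma}\label{char}
A rule is truthful if and only if the following holds: when an admitted user $k$ lowers its announcement, it remains admitted and $I_k$ does not increase.
\end{lemma}
\begin{proof}
Sufficiency is immediate from \eqref{util}. For necessity, fix the other announcements, let $k$ be admitted when it announces $b$, and let $b'<b$. A user with true size in $[b',b]$ can obtain positive utility by announcing $b$. It must therefore be admitted when truthful. By \eqref{util}, truthfulness also makes $I_k(x)/(1-x)$ nondecreasing in the announcement $x\in[b',b]$. For $b'\le x<y\le b$, this gives
\[
I_k(x)\le I_k(y)\,\frac{1-x}{1-y}\le I_k(y)+\frac{y-x}{1-b}.
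\]
Since $I_k$ takes only finitely many values, $I_k(x)\le I_k(y)$ whenever $y-x$ is below a fixed positive number. Subdividing $[b',b]$ yields $I_k(b')\le I_k(b)$.
\end{proof}

In particular, a user that is admitted alone must still be admitted alone when its size shrinks to almost nothing.

\section{Optimal Truthful Admission Control}\label{general}

We begin with the impossibility result.

\begin{theorem}\label{lower}
For every $K\ge2$, no truthful admission rule for sizes in $(0,1)$ guarantees a fraction greater than $c$.
\end{theorem}
\begin{proof}
Let $h_1=1$, $h_2=c$ and $h_k=\delta$ for $k>2$. Let $\Phi_1=1-\delta$ and let every other size be $\delta$. If user~1 is rejected, the total utility is at most $c+K\delta$, while $U^*\ge1$.

Otherwise user~1 is admitted, necessarily alone. By Lemma~\ref{char}, it is also admitted alone when $\Phi_1=\delta$. The total utility is then $1$, while $U^*\ge U(\{1,2\})=\rho(1-2\delta)/(1-\delta)$. Letting $\delta\to0$ proves the claim.
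\end{proof}

We now construct a rule that meets this bound. A \emph{reduction of $\Phi$ on $L$} is a profile $\Phi'$ with $0\le\Phi'_k\le\Phi_k$ for $k\in L$ and $\Phi'_k=\Phi_k$ otherwise. We write $U'$, $s'$ and $w'$ for quantities evaluated at $\Phi'$. Call $L$ \emph{safe} at $\Phi$ if
\begin{equation}\label{safe}
U'(O)\le\rho\,U'(L)\qquad\text{for every set $O$ and every reduction $\Phi'$ of $\Phi$ on $L$.}
\end{equation}
A safe set has $U(L)\ge cU^*>0$, so it is feasible. The next three lemmas show that a safe set always exists. The first makes safety a finite test.

\begin{lemma}\label{vertex}
A feasible set $L$ is safe if, for all $O$ and all $P\subseteq L\cap O$, inequality \eqref{safe} holds at the profile obtained by setting the sizes in $P$ to zero.
\end{lemma}
\begin{proof}
Fix $O$. Reducing a size in $L\setminus O$ can only increase $U(L)$ and leaves $U(O)$ unchanged. We may therefore vary only the sizes in $L\cap O$.

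Take $k\in L\cap O$, fix all other sizes at reduced values, and put $t=1-\Phi'_k$. Let $n,\nu$ be the load and weight of $L\setminus\{k\}$, and let $x,\mu$ be those of $O\setminus\{k\}$. Then $t>n$, and
\begin{align*}
\Psi(t)=\rho\,U'(L)-U'(O)&=\rho(t-n)\Bigl(\frac{h_k}t+\nu\Bigr)-(t-x)\Bigl(\frac{h_k}t+\mu\Bigr)\\
&=\text{const}+\frac{h_k(x-\rho n)}{t}+(\rho\nu-\mu)\,t .
\end{align*}
If $x\le\rho n$, then $\Psi$ is concave. If $x>\rho n$ and $\mu\ge\rho\nu$, then $\Psi$ is decreasing. If $x>\rho n$ and $\mu<\rho\nu$, then $t-x\le t-n$ and $h_k/t+\mu\le\rho(h_k/t+\nu)$, so $\Psi\ge0$ throughout. In each case, $\Psi$ is nonnegative on $[1-\Phi_k,1]$ if it is nonnegative at both ends. Applying this to one coordinate at a time proves the lemma.
\end{proof}

The second lemma gives a criterion for a heavily loaded set to be safe.

\begin{lemma}\label{heavy}
Suppose that
\begin{equation}\label{norm}
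U(X)\le\min\{1,\;c+s(X)\}\qquad\text{for every set $X$.}
\end{equation}
Let $L$ have load $S$ and weight $W$, with $a=1-S\in(0,c)$. Then $L$ is safe if
\begin{enumerate}
\item[(i)] $W\ge c/a+c^3$,
\item[(ii)] $W\ge\rho/(a+c^2)$,
\item[(iii)] $h(L)\ge1+cS$, and
\item[(iv)] $w_k\ge\rho\,\Phi_k$ for every $k\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $O$ and $P$ as in Lemma~\ref{vertex}. Put $N=L\setminus P$ and $X=O\setminus P$, and define
\[
p=s(P),\quad H=h(P),\quad n=s(N)=S-p,\quad b=1-n=a+p,\quad \xi=1-s(X).
\]
Then
\[
U'(L)=b\,\bigl(H+w(N)\bigr),\qquad U'(O)=\xi\,\bigl(H+w(X)\bigr)=\xi H+U(X).
\]
We may assume $\xi>0$, since otherwise $U'(O)\le0$. By \eqref{norm}, $U(X)\le\min\{1,\rho-\xi\}$. We will also use
\begin{equation}\label{prod}
(1-c^2S)(1+cS)=1+c^3S(1-S)\ge1 .
\end{equation}

\emph{Case 1: $p\ge cS$.} Here $n\le c^2S$. Let $V=H+w(N)$. Then $V\ge h(L)\ge1+cS$ by (iii), so $U'(L)\ge1$ by \eqref{prod}. By (iv), $H\le V-\rho n$. Since $n\le c^2$,
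\[
\rho\,U'(L)-H-c\ \ge\ \rho(1-n)V-V+\rho n-c=(c-\rho n)(V-1)\ \ge\ 0 .
\]
Therefore $\rho\,U'(L)\ge\max\{\rho,H+c\}\ge\rho+\xi(H-1)\ge U'(O)$.

\emph{Case 2: $\xi>\rho b$.} Here $\xi-p>\rho a$. By \eqref{norm} and (i), $(\xi-p)\,w(O)=U(O)\le1\le\rho aW$, so $w(O)<W$. With $E=w(P)-H\ge0$, we obtain
\[
\frac{U'(O)}{U'(L)}=\frac{\xi}{b}\cdot\frac{w(O)-E}{W-E}\le\frac{\xi-p}{b-p}\cdot\frac{w(O)}{W}=\frac{U(O)}{aW}\le\rho .
\]

\emph{Case 3: $p<cS$ and $\xi\le\rho b$.} Let $y=U(P)=(1-p)\,w(P)$, so that $y\le\min\{1,H\}$. The coefficient of $H$ in $\rho\,U'(L)-U'(O)$ is $\rho b-\xi\ge0$. It is thus enough to prove the inequality with $H$ replaced by $y$. Moreover,
\[
y+w(N)=W-p\,w(P)\ge W-\frac p{1-p}.
\]
Hence it suffices to show that $T\le\rho\,G(p)$, where
\[
T=\xi y+U(X),\qquad G(p)=(a+p)\Bigl(W-\frac p{1-p}\Bigr).
\]
The function $G$ is concave on $[0,1)$.

We first bound $T$. Since $y\le1$, we have $T\le\min\{1+\xi,\rho\}$. We also have $(1-p/\xi)\,T\le1$. This is trivial if $\xi\le p$, and otherwise follows from
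\[
(1-p/\xi)\,T=(\xi-p)\bigl(y+w(X)\bigr)\le U(O)\le1 .
\]
If $T>1$, it follows that $(T-1)^2\le\xi(T-1)\le pT$. For every $\eta>0$, the identity
\[
(1+\eta)^2(T-1)^2-4\eta\,T(T-1-\eta)=\bigl((1-\eta)(T-1)-2\eta\bigr)^2
\]
then gives
\begin{equation}\label{line}
T\le\ell_\eta(p):=1+\eta+\frac{(1+\eta)^2}{4\eta}\,p .
\end{equation}
This bound clearly holds for $T\le1$ as well.

Next we claim that $\rho\,G\ge\ell_\eta$ on $[0,1/5]$ for some $\eta\in(0,1/9]$.

If $a<2/7$, take $\eta=c^2a<1/9$. For $p\le1/5$, condition (i) gives
\[
\rho\,G(p)=\rho aW+\rho p\Bigl(W-\frac{a+p}{1-p}\Bigr)\ge1+\eta+p\Bigl(\frac1a+c^2-\frac{\rho(5a+1)}4\Bigr).
\]
The coefficient of $p$ on the right, minus the slope of $\ell_\eta$, equals
\[
\frac{1-\rho^2/4}{a}-\Bigl(\frac12+\frac\rho4-c^2\Bigr)-\frac{5\rho+c^2}{4}\,a\ \ge\ \frac{0.345}{a}-0.523-2.119\,a\ >\ 0 .
\]

If $a\ge2/7$, take $\eta=1/9$, so that $\ell_\eta(0)=10/9$ and $\ell_\eta(1/5)=5/3$. By (ii),
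\[
\rho\,G(0)\ge\frac{\rho^2a}{a+c^2}>1.12>\frac{10}9,\qquad
G(1/5)\ge\Bigl(a+\frac15\Bigr)\Bigl(\frac\rho{a+c^2}-\frac14\Bigr).
\]
The last expression is concave in $a$. It exceeds $1.05$ at $a=2/7$ and $1.11$ at $a=c$. Thus $\rho\,G(1/5)>1.05\rho>5/3$, and the claim follows from the concavity of $G$.

Together with \eqref{line}, the claim settles the range $p\le1/5$. For $1/5\le p<cS$ we use $T\le\rho$, so by concavity it remains to show $G(1/5)\ge1$ and $G(cS)\ge1$. The first follows from the claim, because for $0<\eta\le1/9$,
\[
\ell_\eta(1/5)=\frac{11}{10}+\frac{21\eta}{20}+\frac1{20\eta}\ge\frac53>\rho .
\]
For the second, note that $c^3/(a+c^2)\ge cS(1-cS)$. Indeed, if $a\le1/2$, the left side exceeds $1/4$. If $1/2<a<c$, the left side exceeds $c^3$, while the right side is below $\frac c2(1-\frac c2)<0.214$. Now (ii) gives
\[
(1-cS)\,W\ge\frac{a+c}{a+c^2}=1+\frac{c^3}{a+c^2}\ge1+cS(1-cS).
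\]
This means that $W-cS/(1-cS)\ge1+cS$. Since $a+cS=1-c^2S$, inequality \eqref{prod} yields $G(cS)\ge1$.
\end{proof}

\begin{lemma}\label{exists}
A safe set exists at every profile in $(0,1)^K$.
\end{lemma}
\begin{proof}
Multiplying all gains by a common positive factor does not affect safety. Choose the factor so that \eqref{norm} holds, with equality for some set $J$. This set is nonempty and feasible. Put
\[
\alpha=s(J)>0,\qquad u=U(J)=\min\{1,c+\alpha\}.
\]
Say that a set $Q$ disjoint from $J$ \emph{threatens} $J$ if $U(Q)>(c+s(Q))\,u$.

Suppose first that no set threatens $J$. We show that $J$ is safe. By \eqref{norm}, $U(P)\le U(J)$ for all $P\subseteq J$. By \eqref{deriv}, every reduction on $J$ then satisfies $U'(P)\le U'(J)$ and $U'(J)\ge u$. Let $O$ be feasible at such a reduction, and put $P=O\cap J$, $Q=O\setminus J$ and $q=s(Q)$. Since $1-s'(P)-q\le(1-s'(P))(1-q)$,
\[
U'(O)\le(1-q)\,U'(P)+U(Q)\le(1-q)\,U'(J)+(c+q)\,u\le\rho\,U'(J).
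\]

Now suppose that some set threatens $J$. Let $R$ be one that is minimal under inclusion, and put $\beta=s(R)$. We verify the hypotheses of Lemma~\ref{heavy} for $L=J\cup R$.

By \eqref{norm}, $(c+\beta)u<U(R)\le\min\{1,c+\beta\}$. Hence $u<1$, so $u=c+\alpha$ and $\alpha<c^2$. Also $\beta<\bar\beta:=1/u-c$. Direct calculation gives
\begin{equation}\label{betabar}
1-\bar\beta=\frac{\rho\alpha}{u},\qquad 1-\alpha-\bar\beta=\frac{\alpha(1-\alpha)}{u}.
\end{equation}
In particular, $a=1-\alpha-\beta>0$.

\emph{Condition (i).} We have $W>u/(1-\alpha)+u(c+\beta)/(1-\beta)$. Therefore $aW-c-c^3a>D(\beta)$, where
\[
D(x)=u\,\frac{1-\alpha-x}{1-\alpha}+u(c+x)\Bigl(1-\frac\alpha{1-x}\Bigr)-c-c^3(1-\alpha-x).
\]
The function $D$ is concave on $[0,\bar\beta]$, because $(c+x)/(1-x)$ is convex. Since $u>c$,
\[
D(0)=(u-c)+(uc-c^3)(1-\alpha)>0 .
\]
Using \eqref{betabar} and $1-cu=c(1-\alpha)$, we also find
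\[
D(\bar\beta)=\alpha+c(1-\alpha)-c-\frac{c^3\alpha(1-\alpha)}u=c^2\alpha\Bigl(1-\frac{c(1-\alpha)}u\Bigr)>0 .
\]
Hence $D(\beta)>0$.

\emph{Condition (ii) and $a<c$.} Put $m=u+w(R)\le W$. That $R$ threatens $J$ is equivalent to $(1-\beta)\,m>\rho u$, that is, to
\[
m>\frac{\rho(c+\alpha)}{a+\alpha}.
\]
Since $am\le U(L)\le1$, we get $a(1+\rho\alpha)<a+\alpha$, so $a<c$. The displayed bound is therefore decreasing in $\alpha$ for fixed $a$. As $\alpha<c^2$, it follows that $W\ge m>\rho/(a+c^2)>\rho$.

\emph{Condition (iii).} We have $h(L)\ge U(J)+U(R)>(c+\alpha)(\rho+\beta)\ge1+c(\alpha+\beta)$.

\emph{Condition (iv).} By \eqref{norm}, $(1-s(X))(1+w(X))\le\rho$ for all $X$, with equality for $X=J$. For $k\in J$, comparing $J\setminus\{k\}$ with $J$ gives
\[
w_k\ge(1-\alpha+\Phi_k)\,w_k\ge\Phi_k\bigl(1+w(J)\bigr)\ge\rho\,\Phi_k .
\]
For $k\in R$, minimality gives $(1-\beta+\Phi_k)(m-w_k)\le\rho u<(1-\beta)\,m$. Hence
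\[
w_k\ge(1-\beta+\Phi_k)\,w_k>\Phi_k\,m>\rho\,\Phi_k .
\]
By Lemma~\ref{heavy}, $J\cup R$ is safe.
\end{proof}

\begin{theorem}\label{upper}
The rule that admits a safe set of least load, with ties broken in any fixed way, is truthful and guarantees the fraction $c$ for every $K$.
\end{theorem}
\begin{proof}
The rule is well defined by Lemma~\ref{exists}, and the guarantee follows from \eqref{safe}. To prove truthfulness, let $L$ be admitted at $\Phi$. Let $\Phi'$ be obtained by strictly lowering the size of one user $k\in L$, and let $L'$ be admitted at $\Phi'$.

Every reduction of $\Phi'$ on $L$ is a reduction of $\Phi$ on $L$. So $L$ is still safe at $\Phi'$, and
\[
s'(L')\le s'(L)<s(L).
\]
Suppose that $k\notin L'$. Raising the size of $k$ leaves the utility of $L'$ unchanged and increases the utility of no set. Then $L'$ is safe at $\Phi$ as well, with load $s(L')=s'(L')<s(L)$. This contradicts the choice of $L$.

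Hence $k\in L'$. Subtracting $\Phi'_k$ from both sides of $s'(L')\le s'(L)$ shows that $I_k$ has not increased. The rule is truthful by Lemma~\ref{char}.
\end{proof}

Theorems~\ref{lower} and~\ref{upper} show that the worst case already occurs with two users. By contrast, Proposition~\ref{manip} shows that maximizing total utility can leave only about $1/K$ of the optimum at equilibrium. The rule of Theorem~\ref{upper} can be computed by enumeration using Lemma~\ref{vertex}, which takes time exponential in $K$.

\section{Admission Control in Large Networks}\label{large}

The example in Theorem~\ref{lower} has a dominant user. We now consider networks in which $h_{\max}=\max_kh_k$, the most that any one user can receive, is negligible compared with $U^*$. Exact truthfulness still has a cost. This is so even for equal gains, the special case examined in \cite{MPSB}.

\begin{theorem}\label{largelower}
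Let $\epsilon>0$, let $t>0$ be sufficiently small, and let there be $K\ge2/t$ users with unit gains. For every truthful admission rule, there is a profile with all sizes at most $t$ and $U^*\ge1/(5t)$ at which the admitted set $L$ satisfies $U(L)\le(4c^3+\epsilon)\,U^*$.
\end{theorem}
\begin{proof}
Let $\delta=t/(2K)$. Consider a profile in which $z<1/t$ users have size $\delta$ and the rest have size $t$, and put $Z=zt$. Admitting the $z$ small users and $\lfloor(1-Z)/(2t)\rfloor$ others shows that
\begin{equation}\label{optZ}
t\,U^*\ge\Bigl(\frac{1+Z}2-t\Bigr)^2 .
\end{equation}
In particular, $U^*\ge1/(5t)$ for small $t$.

Start with all sizes equal to $t$. Let the rule admit $m$ users, and put $x=mt<1$. The total utility is $m(1-x)/(1-t)$. By \eqref{optZ}, the fraction of $U^*$ obtained is at most $4x(1-x)+O(t)$.

Now, as long as some admitted user has size $t$, lower that user's size to $\delta$ and apply the rule again. If $j$ users of size $t$ are admitted before a step, the chosen user has $I_k\le(j-1)t+K\delta<jt$. By Lemma~\ref{char}, at most $j-1$ users of size $t$ are admitted after the step. The process therefore ends after $z\le m$ steps. At the final profile only users of size $\delta$ are admitted, so the total utility is at most $z$. By \eqref{optZ} and $Z\le x<1$, the fraction obtained is at most
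\[
\frac{4Z}{(1+Z)^2}+O(t)\le\frac{4x}{(1+x)^2}+O(t).
\]

If $x\ge c$, then $4x(1-x)\le4c^3$ and we use the first profile. If $x<c$, then $4x/(1+x)^2\le4c^3$ and we use the last.
\end{proof}

The proof suggests filling the network with identical users to a load of $c$, in place of the load $1/2$ that is best when sizes are known. For unequal users, we apply the proportional share rule of \cite{Singer} with budget $c$ and no payments. Label the users in increasing order of $\theta_k=\Phi_k/h_k$, breaking ties in a fixed order, and let $H_m=h_1+\dots+h_m$. Admit the first $m$ users, where $m$ is the largest index with
\begin{equation}\label{share}
\theta_mH_m\le c .
\end{equation}
If there is no such index, let $m=0$ and $H_0=0$.

\begin{theorem}\label{largeupper}
Rule \eqref{share} is truthful and takes $O(K\log K)$ operations. For all gains and sizes, the admitted set $L$ satisfies $U(L)\ge4c^3\,U^*-2h_{\max}$.
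\end{theorem}
\begin{proof}
The running time is that of sorting. The load $S$ of $L$ is at most $c$ by \eqref{share}, so $L$ is feasible. If an admitted user lowers its size, the first $m$ users form the same set, $\theta_mH_m$ does not increase, and $\theta_jH_j$ is unchanged for $j>m$. The same set is admitted, and Lemma~\ref{char} applies.

Let $\tau=\min\{c/H_m,\theta_{m+1}\}$, where $c/0=\theta_{K+1}=\infty$. Then $\theta_k\le\tau$ for $k\in L$ and $\theta_k\ge\tau$ for $k\notin L$. The maximality of $m$ gives $c/\tau\le H_m+h_{\max}$. For any feasible $O$,
\[
U(O)=\bigl(1-s(O)\bigr)h(O)+\sum_{k\in O}h_k\Phi_k\frac{1-s(O)}{1-\Phi_k}\le\bigl(1-s(O)\bigr)h(O)+h_{\max}.
\]
Since $L$ maximizes $\tau h(X)-s(X)$ over all $X$, we have $1-s(O)+\tau h(O)\le1-S+c$. Put $x=c/(1-S)$, which lies in $[c,\rho]$. The inequality of arithmetic and geometric means gives
\[
\bigl(1-s(O)\bigr)h(O)\le\frac{(1-S+c)^2}{4\tau}=\frac{(1+x)^2}{4x}\,(1-S)\,\frac c\tau\le\frac{\rho^3}4\bigl(U(L)+h_{\max}\bigr).
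\]
In the last step, we used $(1-S)H_m\le U(L)$ and the fact that $(1+x)^2/x$ is convex and equals $\rho^3$ at both $c$ and $\rho$. Hence $U(L)\ge4c^3U^*-(1+4c^3)h_{\max}$, and $4c^3<1$.
\end{proof}

The best guarantee as $h_{\max}/U^*\to0$ is thus exactly $4c^3=4(\sqrt5-2)$.

\section{Numerical Results}\label{numerical}

We use the three classes of users in \cite{MPSB}, whose sizes are $0.0198$ (class~$A$), $0.0718$ (class~$B$) and $0.1848$ (class~$C$). All gains are $1$ unless stated otherwise.

Manipulation pays with these parameters. Suppose that four class-$A$ users and many class-$C$ users apply. The utility-maximizing rule admits the four class-$A$ users and one class-$C$ user. The total utility is $3.906$, and each class-$A$ user receives $0.751$. If one class-$A$ user announces $0.18$, the class-$C$ user is dropped. The utility of the dishonest user rises to $0.928$, while the total falls to $3.255$.

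Table~\ref{table} shows the cost of rule \eqref{share} when many users of a single class apply.

\begin{table}[h]
\centering
\caption{Number of admitted users and loss in total utility under the truthful rule.}\label{table}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Class & Utility-maximizing rule & Rule \eqref{share} & Loss\\
\hline\hline
$A$ & 25 & 31 & 5.2\%\\
$B$ & 7 & 8 & 2.2\%\\
$C$ & 3 & 3 & 0\%\\
\hline
\end{tabular}
\end{table}

Finally, consider the rate limit $\Omega\le B$. With $\gamma^*=6.48$, as in \cite{MPSBj}, it restricts sizes to at most $\gamma^*/(1+\gamma^*)\approx0.866$. Theorems~\ref{upper}--\ref{largeupper} are unaffected, but the example in Theorem~\ref{lower} must be replaced. Take two users with gains $(1,\,0.68)$ and sizes $(0.856,\,0.065)$, so that $U^*=1$. A truthful rule that admits anyone has three choices.
\begin{enumerate}
\item If it admits both users, the total utility is below $0.607$.
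\item If it admits user~1 alone, it must also do so as $\Phi_1\to0$. The fraction obtained tends to $1/1.615<0.620$.
\item If it admits user~2 alone, it must also do so as $\Phi_2\to0$. The fraction obtained tends to $0.68/1.09792<0.620$.
\end{enumerate}
Under this rate limit, the best guarantee therefore lies between $0.618$ and $0.620$.

\section{Conclusions}\label{conclusions}

The total utility promised by the admission scheme of \cite{MPSB} cannot be guaranteed once users choose what to announce. Among deterministic truthful rules without payments, with known gains and sizes in $(0,1)$, the best possible guarantee is $(\sqrt5-1)/2$ of the optimum. In large networks it is $4(\sqrt5-2)$, and it is reached by admitting users beyond the load that would be best under full information. We have not determined whether the first bound can be attained in polynomial time. Our impossibility results also do not cover rules that randomize or that deliberately degrade the service of admitted users.

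\end{document}
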